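\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\qed}{\hfill\rule{4pt}{7pt}\par\medskip}
\newcommand{\pf}{\noindent{\it Proof}.\ }
\newcommand{\rem}[1]{\par\medskip\noindent{\it Remark #1.}\ }

\title{Size-independent annealing schedules for the generalized\\
transition probability on random landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simulated annealing with the Tsallis--Stariolo acceptance
probability of index $q>1$ and temperature proportional to $t^{-c}$.
For $N$ spins with single flips, the theorem of Nishimori and Inoue gives
weak ergodicity when $c\le (q-1)/N$.
We show that disorder removes the dependence on $N$.
If an arbitrary cost function is perturbed by independent Gaussian noise
whose size is at least a constant times the largest single-flip change
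divided by $\sqrt{\log N}$, then for large $N$, with high probability,
the chain is strongly ergodic exactly when $c\le q-1$.
The limit gives positive weight to every local minimum.
For the random energy model and $0<c<q-1$ we prove further that, with high
probability, the initial condition is forgotten in a time polynomial in $N$.
We also determine the best guarantee valid for all cost functions:
on a connected undirected move graph of diameter $D\ge2$ it is
$c\le (q-1)/\lfloor D/2\rfloor$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Simulated annealing searches a finite space for states of low cost by means
of a Markov chain whose temperature is lowered in time \cite{KGV}.
Its basic mathematical problem is to decide how fast the temperature may
fall before the chain freezes in a region determined by its initial state.
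For the Boltzmann acceptance probability the answer is an inverse-logarithmic
law, due to Geman and Geman \cite{GG} and, in its sharp form, to Hajek
\cite{Hajek}.

Tsallis and Stariolo \cite{TS} replaced the Boltzmann factor by a power law
depending on an index $q$.
For $q>1$, Nishimori and Inoue \cite{NI} proved that the resulting chain is
weakly ergodic under the schedule $T(t)=b/(t+2)^c$ if
\begin{equation}
  0<c\le (q-1)/R , \label{NI}
\end{equation}
where $R$ lies between the radius and the diameter of the graph of allowed
moves; see also the review \cite{MN}.
For $N$ spins with single flips $R=N$, so that a time exponential in $N$
passes before the temperature is even halved.
They left three matters open: strong ergodicity, convergence to the optimum,
which they conjectured, and the expected short relaxation time of the
generalized dynamics.

Several general theories bear on these questions.
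Anily and Federgruen \cite{AF} gave ergodicity conditions for general
acceptance probabilities.
The chain also belongs to the class with rare transitions studied by
Tsitsiklis \cite{Tsi}, Niemiro and Pokarowski \cite{NP} and Trouv\'e
\cite{Trouve}.
That theory describes the long-time behaviour of one fixed landscape through
exponents defined by optimization over the whole state space.
It leaves these exponents to be evaluated, and its constants depend on the
landscape.
As for large systems, Fontes, Isopi, Kohayakawa and Picco \cite{FIKP} showed
that the relaxation time of the Metropolis dynamics of the random energy
model \cite{Derrida} is exponential in $N$.
Choi \cite{Choi} obtained polynomial bounds after modifying the landscape.
Both works treat reversible chains with an explicit equilibrium
distribution, a structure which the Tsallis--Stariolo chain in general lacks.

We prove three results, all for $q>1$.
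First, on a connected undirected move graph of diameter $D$, the number $R$
in (\ref{NI}) can be replaced by $\lfloor D/2\rfloor$ and weak ergodicity by
strong ergodicity.
On no such graph does a smaller number work for all cost functions
(Theorem \ref{worst}).
Second, for single spin flips and large $N$, this worst case is unstable.
After a small Gaussian perturbation of any cost function, the exact condition
is, with high probability,
\[
  0<c\le q-1
\]
(Theorem \ref{smooth}).
This gains a factor $N$ in the exponent.
The limit is supported on all the local minima, so the conjectured
convergence to the optimum fails.
Third, for the random energy model with single flips and any fixed
$0<c<q-1$, the dependence on the initial state is, with high probability,
exponentially small after polynomially many steps (Theorem \ref{poly}).
This is our main result.
We know of no earlier subexponential bound for this dynamics on this model.

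Section 2 contains the definitions.
The worst case is settled in section 3 and perturbed cost functions are
treated in section 4.
The polynomial bound is proved in section 5.
Section 6 discusses the scope of the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inhomogeneous Markov chain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $E$ be a non-constant real {\it cost function} on a finite set $\cal S$.
The {\it generation probability} $P$ is a stochastic matrix on $\cal S$
whose positive entries are the edges of a connected undirected graph without
loops.
We write $d(x,y)$ for the distance in this graph, $D$ for its diameter and
$w$ for the smallest positive entry of $P$.
Throughout, $q>1$ and
\[
  \theta=1/(q-1).
\]
At time $t$ the chain in state $x$ {\it proposes} $y$ with probability
$P(x,y)$.
It {\it moves} to $y$ with the {\it acceptance probability}
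\begin{equation}
  A(x,y;T(t))=\left(1+(q-1)\frac{\max\{E(y)-E(x),0\}}{T(t)}\right)^{-\theta}
\end{equation}
and stays at $x$ otherwise.
A move is {\it uphill} if it strictly increases $E$ and {\it downhill} if it
strictly decreases $E$.
An {\it annealing schedule} is a positive non-increasing sequence $T(t)$
tending to zero.
The main example is
\begin{equation}
  T(t)=b/(t+2)^c\qquad (b,c>0). \label{power}
\end{equation}

Let $G(t)$ be the transition matrix at time $t$ and
$G(s,t)=G(s)\cdots G(t-1)$, with entries $G(x,y;s,t)$.
The {\it coefficient of ergodicity}
\[
  \alpha(G)=1-\min_{x,y}\sum_z\min\{G(x,z),G(y,z)\}
\]
is the largest total variation distance between two rows of $G$.
It satisfies $\alpha(GG')\le\alpha(G)\alpha(G')$.
The chain is {\it weakly ergodic} if $\alpha(G(s,t))\to0$ as $t\to\infty$
for every $s$.
It is {\it strongly ergodic} if, for every $s$, all rows of $G(s,t)$ converge
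to one and the same distribution.
We use two standard criteria \cite{AK}.

\begin{Theorem}[Criteria for ergodicity]\label{crit}
{\rm (a)} The chain is weakly ergodic if
$\sum_i(1-\alpha(G(t_i,t_{i+1})))=\infty$ for some increasing sequence $t_i$.

{\rm (b)} A weakly ergodic chain is strongly ergodic if there are
distributions $p_t=p_tG(t)$ with $\sum_t\|p_{t+1}-p_t\|_1<\infty$.
\end{Theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ergodicity for all cost functions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We first remove the distinction between the two kinds of ergodicity.
The device of proving eventual monotonicity of the stationary distribution
is that of Anily and Federgruen \cite{AF}.

\begin{Lemma}[Weak ergodicity implies strong ergodicity]\label{ws}
Under any annealing schedule, the chain is strongly ergodic if it is weakly
ergodic.
\end{Lemma}
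\pf
Consider finite sums $\sum_aT^af_a(T)$ with $a$ real and $f_a$ analytic at
$0$.
They form a ring closed under differentiation.
Each of them has a constant sign, or vanishes identically, for small $T>0$.
Indeed, after merging terms whose exponents differ by integers, the
non-zero terms have distinct leading powers.

An uphill move of height $\Delta$ has acceptance probability
$T^\theta(T+(q-1)\Delta)^{-\theta}$, which lies in this ring.
At fixed $T$ the chain is irreducible, and by Cramer's rule each stationary
probability is a quotient of two elements of the ring.
It is therefore monotone for small $T$.
The sum in Theorem \ref{crit}(b) eventually telescopes in each component.
\qed

\begin{Theorem}[Optimal condition for a given move graph]\label{worst}
Fix $P$, $q>1$ and an annealing schedule, and put $h=\lfloor D/2\rfloor$.
If
\begin{equation}
  \sum_tT(t)^{h\theta}=\infty , \label{hsum}
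\end{equation}
the chain is strongly ergodic for every cost function.
Otherwise there is a cost function for which it is not weakly ergodic.
\end{Theorem}
\pf
Assume (\ref{hsum}) and join two states $x,y$ by a shortest path.
If its length is even, let $z$ be the midpoint.
If its length is odd, let $z$ be an endpoint of least cost of the middle
edge.
In both cases $z$ is reached from $x$, and from $y$, with at most $h$ uphill
moves.

Next follow a shortest path from $z$ to the set of states whose cost differs
from $E(z)$.
Let $z^*$ be the lower endpoint of its last edge.
Then $z^*$ is reached from $z$ without uphill moves.
It has a neighbour of higher cost, so at late times the chain stays at $z^*$
with probability at least $w/2$ per step.
Going to $z^*$ and waiting there gives
\[
  1-\alpha(G(t,t+2D))\ge {\rm const}\cdot T(t+2D)^{h\theta}
\]
for large $t$.
Since $T(t)$ is monotone, the sum of the right side over multiples of $2D$
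diverges.
Theorem \ref{crit}(a) and Lemma \ref{ws} give strong ergodicity.

Now let the sum in (\ref{hsum}) converge, so that $h\ge1$.
Take $x_1,x_2$ at distance $D$ and set $E(x)=\min\{d(x_1,x),d(x_2,x)\}$.
Then $E(x)=d(x_i,x)$ whenever $d(x_i,x)\le h$.
From time $t$ on, uphill moves are accepted with probability at most
$\eta_t=(T(t)/(q-1))^\theta$.
Let $t$ be so large that $\lambda=w/\eta_t>1$.
At a state with $0<E<h$, the expected relative change of $\lambda^E$ in one
step is at most
\[
  \eta_t(\lambda-1)+w(\lambda^{-1}-1)=0 .
\]
By optional stopping, an excursion leaving $x_i$ at time $t$ reaches distance
$h$ before returning with probability at most $\lambda^{1-h}$.
Hence the chain started from $x_i$ at time $s$ ever reaches distance $h$ from
$x_i$ with probability at most $w^{1-h}\sum_{t\ge s}\eta_t^h$.
This is below $1/4$ for large $s$.
The two balls of radius $h-1$ are disjoint, so $\alpha(G(s,t))\ge1/2$ for all
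$t$.
\qed

\rem{1}
For the schedule (\ref{power}), condition (\ref{hsum}) reads $ch\le q-1$.
Since $D\le2R$ we have $h\le R$, and the theorem contains (\ref{NI}).
On a vertex-transitive graph $R=D$, and the admissible exponent is at least
doubled.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Case of a perturbed cost function}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
From now on ${\cal S}=\{0,1\}^N$ with addition modulo $2$.
The unit vectors are $e_1,\dots,e_N$, and $P(x,x+e_i)=1/N$.
We call $i$ the {\it direction} of this proposal.
Let $\xi(x)$, $x\in\cal S$, be independent standard Gaussian variables.
In the spirit of smoothed analysis \cite{ST} we take
\begin{equation}
  E(x)=E_0(x)+\delta\,\xi(x)\qquad(\delta>0), \label{pert}
\end{equation}
where $E_0$ is an arbitrary deterministic function whose values at
neighbouring states differ by at most $L_0$.
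By rescaling the temperature we may assume $\delta=1$ in the proofs.

Fix an integer $\rho\ge13$, and put $\ell=\sqrt{\log N}$ and
$g=\ell/(2\sqrt{\rho+1})$.
A state $y$ is a {\it hub} if
\begin{itemize}
\item $\xi(y)<-1.7\,\ell$, and all neighbours of $y$ have $\xi>-1.5\,\ell$;
\item at least $N^{0.9}$ neighbours have $\xi>g$, and at least $N^{0.9}$ have
$\xi<-g$.
\end{itemize}
The condition on $\xi(y)$ has probability $N^{-1.445+o(1)}$, and the
conditions on the neighbours have probability tending to one.
Thus for large $N$
\begin{equation}
  N^{-3/2}\le\mathbb P(y\mbox{ is a hub})\le N^{-1}. \label{hub}
\end{equation}
This remains true if the value at one neighbour is conditioned to lie in a
fixed bounded interval.
A {\it hop} is a path all of whose moves, except possibly the first, are
downhill.

\begin{Lemma}[Structure of the landscape]\label{land}
Let $\delta=1$ and $(\rho+2)L_0\le g/4$.
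For $N$ large, depending only on $\rho$, every neighbour of a hub $y$ has
cost at least $E(y)+1$, and the following hold with probability at least
$1-e^{-3N}$.

{\rm (a)} Every state has at least $3N/4$ neighbours with $|\xi|<10$.

{\rm (b)} Every state is at distance exactly $6$ from some hub.

{\rm (c)} If $1\le d(x,y)\le\rho$, $y$ is a local minimum, and $x$ or $y$ is
a hub, there is a hop from $x$ to $y$ of length $d(x,y)+4$.
\end{Lemma}
\pf
The first assertion follows from $0.2\,\ell-L_0\ge1$.
Part (a) fails with probability at most $2^N2^Ne^{-50N/4}$.

For (b), add to $x$ any three distinct vectors of the form
$e_{2i-1}+e_{2i}$.
This gives $\binom{\lfloor N/2\rfloor}{3}$ states at mutual distances at
least $4$.
They are hubs independently.
By (\ref{hub}), part (b) fails with probability at most
$2^N\exp(-N^{1.4})$.

For (c), fix $x,y$ and condition on $\xi$ at these states and their
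neighbours.
We may suppose that both satisfy (a), and normalize $E_0(x)=0$.
Then $|E_0|\le g/4$ within distance $\rho+2$ of $x$.
Suppose that $x$ is a hub.
Among the coordinates in which $x$ and $y$ agree we can choose disjoint sets
$I,I'$, each of size at least $N^{0.9}/3$, with
\[
  E(x+e_i)>3g/4\quad(i\in I),\qquad E(y+e_j)<10+g/4\quad(j\in I').
\]
Fix a shortest path $x=u_0,\dots,u_l=y$.
For $(i,j)\in I\times I'$ consider the path
\[
  x,\quad x+e_i,\quad u_0+e_i+e_j,\ \dots,\ u_l+e_i+e_j,\quad y+e_j,\quad y .
\]
It is a hop if $E(u_p+e_i+e_j)\in(g/2-p-1,\,g/2-p)$ for $0\le p\le l$.
The states $u_p+e_i+e_j$ are distinct for distinct $(p,i,j)$, and none of
them has been conditioned on.
Each requirement confines $\xi$ to a unit interval inside $[-g,g]$, and so
has probability at least $N^{-1/(8(\rho+1))}/\sqrt{2\pi}$.
We thus have at least $N^{1.8}/9$ independent trials, each with success
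probability at least ${\rm const}\cdot N^{-1/8}$.
All fail with probability at most $\exp(-N^{1.6})$.

If instead $y$ is a hub, choose $I,I'$ with $E(x+e_i)>-10-g/4$ and
$E(y+e_j)<-3g/4$, and replace $g/2$ by $-g/2$.
A union bound over $x,y$ finishes the proof.
\qed

\begin{Theorem}[Size-independent condition]\label{smooth}
There is an absolute constant $N_0$ with the following property.
Let $N\ge N_0$ and let $E$ be given by {\rm (\ref{pert})} with
$\delta\ge450L_0/\sqrt{\log N}$.
With probability at least $1-e^{-3N}$, for all $q>1$ and all annealing
schedules simultaneously, weak ergodicity and strong ergodicity are each
equivalent to
\begin{equation}
  \sum_tT(t)^{1/(q-1)}=\infty. \label{onesum}
\end{equation}
For the schedule {\rm (\ref{power})} this means $c\le q-1$.
The support of the limit distribution is then the set of all local minima of
$E$, of which there are at least $2^N/N^6$.
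\end{Theorem}
\pf
After rescaling, Lemma \ref{land} applies with $\rho=13$.
Fix an $E$ which satisfies its conclusions and has distinct values.
By part (b) there are at least $2^N/N^6$ hubs.

Any local minimum can be joined to any other by a sequence of hops between
local minima.
To see this, take any path between them and choose a hub at distance $6$ from
each of its states.
Consecutive hubs are within distance $13$, so part (c) supplies all the hops.

In the rest of this proof, constants may depend on $E$ and $q$ but not on
time.
At late times every uphill acceptance probability lies between two positive
constant multiples of $T(t)^\theta$.
If the sum in (\ref{onesum}) converges, a chain started late at a local
minimum stays there forever with probability at least $3/4$.
There are at least two local minima, so weak ergodicity fails.

If the sum diverges, divide the late times into consecutive blocks on each of
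which $1\le\sum T(t)^\theta\le2$.
Their lengths tend to infinity.
Each of the following has probability bounded below in a late block:
staying at a local minimum throughout; descending from a given state to a
local minimum and staying; performing one of the above hops and otherwise
staying.
For the last statement, starting the hop at time $t$ has probability at least
${\rm const}\cdot T(t)^\theta$, and we sum these disjoint events over all but
the last $17$ times of the block.

Hence, over a fixed number of late blocks, the transition probability from
every state to every local minimum is bounded below.
Theorem \ref{crit}(a) and Lemma \ref{ws} give strong ergodicity, with a limit
that is positive at every local minimum.
The limit is invariant under $\lim_tG(t)$, for which all other states are
transient, so it vanishes elsewhere.
\qed

\rem{2}
The order of the noise cannot be reduced.
Let $E_0$ be $L_0$ times the distance to a pair of antipodal states, and let
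$\delta\le L_0/(7\ell)$.
With probability tending to one, $|\xi|\le3\ell$ within distance two of this
pair.
Then the first two moves away from either state are always uphill.
The second half of the proof of Theorem \ref{worst}, with $h=2$, shows that
weak ergodicity fails for $c>(q-1)/2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Polynomial relaxation in the random energy model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We now take $E=\xi$.
The preceding proof prescribes a route across the cube, and the probability
of a single route is exponentially small.
To obtain a polynomial bound we add up a large family of trajectories.
We cut them at long downhill stretches into pieces that depend on disjoint
parts of the landscape, and show that the total probability of the family is
rarely much below its mean.
The cutting is related to the regeneration times of random walks in random
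environments \cite{SZ}.
Lower bounds by sums over well-behaved paths were used for random digraphs
in \cite{BCS}.

Fix $0<T\le1$ and a deterministic sequence with $T\le T(t)\le2T$ for all
$t\ge t_0$.
All times below are at least $t_0$.
Put
\[
  \epsilon=\left(1+\frac{(q-1)N}{T}\right)^{-\theta},\qquad
  \Lambda=(2N^4)^\theta,\qquad M=N^{11}\Lambda,\qquad
  \tau=\lceil N^2/\epsilon\rceil .
\]
A move is {\it steep} if it raises $\xi$ by at least $N^{-3}$.
Its acceptance probability is at most $\Lambda\epsilon$.
Fix an integer $k>3(64+16\theta)$ and put $m=\lfloor N/(20k)\rfloor$.
Then for large $N$
\begin{equation}
  m^{k/3}\ge N^{20}M^4 . \label{k}
\end{equation}
Hubs are defined with $\rho=k+1$.
The positive constants $\gamma$ and $C$ may change from line to line.
They, and the meaning of ``large $N$'', depend only on $q$.
The average over $\xi$ is written $\langle\cdot\rangle$.

Let $n=N-1$, $n_1=\lfloor N/2\rfloor$ and $r=3k+1$.
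Choose pairwise disjoint intervals of $m$ coordinates each,
\[
  F^-_1,\dots,F^-_k\subset\{1,\dots,n_1\},\qquad
  F^+_1,\dots,F^+_k\subset\{n_1+1,\dots,n\}.
\]
For $0\le j\le n+1$ write $F_{j,p}=F^+_p$ if $j\le n_1$, and $F_{j,p}=F^-_p$
otherwise.
For $1\le j\le n$ choose pairwise disjoint sets of directions
$U_{j,1},\dots,U_{j,r}$ as follows.
Put $U_{j,k+p}=F_{j,p}$ for $1\le p\le k$, and $U_{j,2k+1}=\{j,N\}$.
The first $k$ and the last $k$ sets have $m$ elements each, and avoid
$\{j-1,j,N\}$ and all the $F^\pm_p$.
Let
\[
  J_0=(-10,\infty),\qquad J_p=(-10-p,\,-9-p]\quad(1\le p\le r),
\]
and let $\phi_p$ be the Gaussian measure of $J_p$.

A {\it link of type $j$} is a sequence of moves $v_0\to v_1\to\dots\to v_r$
at consecutive times, with the $p$th direction in $U_{j,p}$ and
$\xi(v_p)\in J_p$ for all $p$.
All its moves are downhill.
It has three parts.
\begin{itemize}
\item The {\it exit} is $v_0\to\dots\to v_k$.
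\item The {\it connector} is $v_k\to\dots\to v_{2k+1}$.
Its first $k$ directions are called {\it free}, and the last one, which is
$j$ or $N$, is its {\it switch}.
Its {\it support} is $\{v_{k+1},\dots,v_{2k}\}$.
\item The {\it entry} is $v_{2k+1}\to\dots\to v_r$.
\end{itemize}
We also speak of an exit or an entry on its own, meaning $k$ consecutive
moves with the corresponding directions and values of $\xi$.
The {\it exit projection} of type $j$ of a state is its restriction to the
coordinates in $U_{j,1}\cup\dots\cup U_{j,k}$.
The {\it entry projection} is its restriction to
$U_{j,2k+2}\cup\dots\cup U_{j,r}$.
A {\it drop} is a pair of moves at consecutive times passing through
$J_0,J_1,J_2$ in this order.

\begin{Lemma}[Behaviour during $\tau$ steps]\label{explore}
For large $N$ there is a set $\Omega$ of landscapes, of probability at least
$1-e^{-2N}$ and independent of the temperatures, with the following
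properties.
On $\Omega$ the conclusions of Lemma \ref{land} hold and all acceptance
probabilities are at least $\epsilon$.
Moreover, for any $j$ and any initial state and time, with probability at
least $1-3N^{-3}$ the next $\tau$ steps satisfy all of the following:

{\rm (a)} they contain a link of type $j$;

{\rm (b)} the visited states and their neighbours number at most $M$;

{\rm (c)} they contain at most $M$ drops.
\end{Lemma}
\pf
Besides the conclusions of Lemma \ref{land} we put three requirements into
$\Omega$.
The first is $\max|\xi|\le3\sqrt N$.
It fails with probability at most $2^Ne^{-9N/2}$, and it gives the bound on
the acceptance probabilities.

The second is that for all $x$ and $j$ at least $\gamma N^r$ links of type
$j$ start at neighbours of $x$.
If $x$ satisfies Lemma \ref{land}(a), it has at least $N/2$ neighbours with
$\xi\in J_0$ in directions outside all the $U_{j,p}$.
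Extend these paths one move at a time, revealing $\xi$ as needed.
At stage $p$ the candidate endpoints are distinct states at distance $p+1$
from $x$, because the direction sets are disjoint.
The number with $\xi\in J_p$ is binomial.
As long as each earlier count was at least half its mean, the present mean is
at least $\gamma N^2$.
By the Chernoff bound, all $r$ counts are at least half their means except
with probability $re^{-\gamma N^2}$.
The last count is then at least $\gamma Nm^{3k}$, and we take a union bound
over $x$ and $j$.
Consequently any $r+1$ steps contain a link of type $j$ with conditional
probability at least $\gamma\epsilon/N$.
Thus (a) fails with probability at most $e^{-\gamma N}$.

The third is that no connected set of $N$ states has all its values in an
interval of length $2N^{-2}$.
Counting rooted plane spanning trees shows that there are at most
$2^N(4N)^N$ connected sets of this size.
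The requirement therefore fails with probability at most
$2^N(4N)^N(2N^{-2})^{N-1}$.

On $\Omega$, a trajectory without steep moves never rises more than $N^{-2}$
above its initial value.
Otherwise, consider its states after the last time it is at or below the
initial value, up to the first time it has risen that far.
They would form a connected set of at least $N$ states with values in an
interval of length $2N^{-2}$.
It follows in turn that such a trajectory visits fewer than $N$ states
before it falls by $N^{-2}$.
Since $\max|\xi|\le3\sqrt N$, it visits at most $N^4$ states in all.
It also follows that any two drops are separated by a steep move.

The expected number of steep moves in $\tau$ steps is at most
$\tau\Lambda\epsilon\le2N^2\Lambda$.
With probability at least $1-2N^{-3}$ there are fewer than $N^5\Lambda$ of
them, and then (b) and (c) hold.
\qed

\begin{Lemma}[Short journeys]\label{short}
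Let $s=(k+5)\lceil1/(\Lambda\epsilon)\rceil$.
On $\Omega$ the following hold from any initial time.

{\rm (a)} The chain stays at a hub for $s$ steps with probability at least
$\gamma$.

{\rm (b)} From any state it is at some hub after $s$ steps with probability
at least $N^{-C}$.

{\rm (c)} From a hub it is at any given hub within distance $k+1$ after $s$
steps with probability at least $N^{-C}$.
\end{Lemma}
\pf
The probability of leaving a hub in one step is at most
$u=\min\{\Lambda\epsilon,(1+(q-1)/2)^{-\theta}\}$.
This is bounded away from $1$, and $us\le2(k+5)$, which gives (a).
By Lemma \ref{land}(b,c), any ten steps visit a hub with conditional
probability at least $\epsilon N^{-10}$.
Together with (a) and $s\epsilon\ge10/\Lambda$ this gives (b).
For (c), if the hubs are distinct, start the hop of Lemma \ref{land}(c) at
one of the first $\lceil1/(\Lambda\epsilon)\rceil$ times and otherwise stay.
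These disjoint events have probability at least $\gamma\epsilon N^{-k-5}$
each.
\qed

We next define the pieces that lie between connectors.
A {\it run} consists of an initial time, an initial state and a finite list
of proposed directions, each marked as accepted or rejected.
Its {\it support} consists of the initial state and the proposed states.
Its {\it shape} is the run up to translation in $\cal S$; the initial time is
part of the shape.
For $1\le j<n$, a run is a {\it $j$-piece} in the landscape $\xi$ if the
following conditions hold.
\begin{enumerate}
\item[(P1)] It begins with an entry of type $j$.
No proposed state has the same entry projection of type $j$ as the initial
state.
\item[(P2)] It ends with an exit of type $j+1$ and contains no link of type
$j+1$.
The exit projection of type $j+1$ of the final state differs from those of
the initial state and of all states proposed before the last step.
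\item[(P3)] It has at most $\tau$ steps, and its support has at most $M$
states.
\end{enumerate}
A {\it $0$-piece} starts at a hub and satisfies (P2) and (P3), where all
neighbours of the initial state are counted as proposed at the outset.
An {\it $n$-piece} is an entry of type $n$ followed by a move in direction
$N$ to a hub.
The neighbours of that hub are added to its support.

Put
\[
  \kappa=2m^kN^{-k-1}\prod_{p=k+1}^{2k}\phi_p\le1,\qquad
  \kappa'=(m/N)^k\prod_{p=2k+1}^{r}\phi_p\ge\gamma .
\]
Here $\kappa'$ is the averaged probability that the chain begins with an
entry of a given type.
Let $W_j(\sigma)=0$ if the run $\sigma$ is not a $j$-piece.
Otherwise let $W_j(\sigma)$ be the probability of the run given its initial
state, multiplied by $\kappa$ when $j<n$.
It depends only on the values of $\xi$ on the support.
Its average depends only on the shape.
Let $Z_j(t)$ be the sum of $\langle W_j(\sigma)\rangle$ over all shapes with
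initial time $t$.

\begin{Lemma}[Total weight of the pieces]\label{mass}
For large $N$ we have $Z_j(t)\le1$ for all $j$, and
\[
  Z_0(t)\ge N^{-2},\qquad Z_j(t)\ge1-1/N\quad(1\le j<n),\qquad
  Z_n(t)\ge N^{-3}.
\]
\end{Lemma}
\pf
The number $Z_n(t)$ is $\kappa'/N$ times the probability that a state is a
hub, given that one specified neighbour has its value in $J_r$.
Its bounds follow from (\ref{hub}).

Let $1\le j<n$.
Continue a $j$-piece by a connector and an entry of type $j+1$.
The added states are distinct from each other and from the final state of the
piece, and they share the exit projection of that state.
By (P2) they lie outside the support of the piece.
By independence, $\kappa'Z_j(t)$ is therefore the averaged probability of the
following event: a link of type $j+1$ occurs, and the run up to the end of
the exit of the first such link is a $j$-piece.
This event implies that the chain begins with an entry of type $j$, so
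$Z_j(t)\le1$.

We bound the averaged probability that the chain begins with such an entry
but the event fails.
Except with probability $e^{-2N}+3N^{-3}$, properties (a)--(c) of Lemma
\ref{explore} hold.
Then only the two conditions on projections can fail.

Every exit begins with a drop.
Consider the end of one of the first $M$ drops, at a time when the support
has at most $M$ states.
Distinct choices of the next $k-2$ directions in
$U_{j+1,3},\dots,U_{j+1,k}$ lead to distinct exit projections.
So the conditional probability of completing an exit whose final projection
has occurred before is at most $MN^{2-k}$.
The failure of (P2) contributes at most $M^2N^{2-k}$.

For (P1), fix the directions $i_1,\dots,i_k$ of the entry.
They are proposed with probability $N^{-k}$, and the entry itself does not
violate the condition.
Discard the restrictions on $\xi$ along the entry, which only increases the
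probability, and translate its endpoint to the origin.
A failure now requires the chain started from the origin at time $t+k$ to
have, among its first $M$ distinct proposed states, one with entry projection
$e_{i_1}+\dots+e_{i_k}$.
These vectors are distinct for distinct entries.
The averaged probabilities therefore sum to at most $M$, and the failure of
(P1) contributes at most $MN^{-k}$.

By (\ref{k}) the total is at most $4N^{-3}$, whence
$Z_j(t)\ge1-4N^{-3}/\kappa'\ge1-1/N$.
For $j=0$ the same argument, with a hub in place of the initial entry, gives
$N^{-3/2}-4N^{-3}\le\kappa'Z_0(t)\le N^{-1}$.
\qed

We now assemble pieces into a trajectory with nearly prescribed endpoints.
Fix $x,z\in\cal S$ and shapes $\sigma_0,\dots,\sigma_n$ with
$\langle W_j(\sigma_j)\rangle>0$.
For $0\le j\le n+1$ and $1\le p\le k$, choose a {\it free direction}
uniformly in $F_{j,p}$, all independently.
Let $a_j$ be the sum of the $k$ unit vectors so chosen for the index $j$.

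Start $\sigma_0$ at $x+a_0$.
For $1\le j\le n$, join $\sigma_{j-1}$ to $\sigma_j$ by a path ${\cal C}_j$
which takes the $k$ free directions of index $j$ and then a switch in
$\{j,N\}$.
Exactly one choice of the switches makes the final state $z'$ satisfy
\begin{equation}
  z'+a_{n+1}=z\quad\mbox{in the coordinates }1,\dots,n. \label{end}
\end{equation}
We make this choice; note that $d(z',z)\le k+1$.
The $2N-1$ objects
$\sigma_0,{\cal C}_1,\sigma_1,\dots,{\cal C}_n,\sigma_n$ are called
{\it units}.
The support of ${\cal C}_j$ consists of its $k$ interior states.
A {\it site} of a unit is a specified member of its support, whose position
in $\cal S$ is now random.

\begin{Lemma}[Random placement]\label{place}
{\rm (a)} Given one site in each of $\nu$ distinct units, the probability
that they occupy $\nu$ prescribed positions is at most $m^{-k\nu/3}$.

{\rm (b)} For large $N$ the supports of the units are pairwise disjoint with
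probability at least $1/2$.
\end{Lemma}
\pf
(a) Call the units up to $\sigma_{n_1}$ left, and the others right.
For a site of a left unit, the coordinates in $\bigcup_pF^+_p$ are not
affected by the preceding switches.
They equal a fixed vector plus the preceding free steps, all of index at most
$n_1$.
Among the given left sites keep the first, the fourth, the seventh, and so
on.
A whole connector lies between any two kept sites, and $a_0$ precedes the
first.
Thus each kept site involves an $a_j$, uniform on $m^k$ values, which is not
involved in the earlier kept sites.
If there are $\nu_1$ given left sites, these coordinates all take the
prescribed values with probability at most $m^{-k\nu_1/3}$.

For right units, compute the coordinates in $\bigcup_pF^-_p$ backwards from
(\ref{end}).
The same argument applies and uses only free directions of index greater
than $n_1$.
The two bounds multiply.

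(b) The sites of ${\cal C}_j$ have the type $j$ exit projection of the last
state of $\sigma_{j-1}$ and the type $j$ entry projection of the first state
of $\sigma_j$, and they differ from both states.
By (P2) and (P1) they avoid the supports of both pieces.
For $\sigma_n$ the required property of the entry projection is immediate
from the definition.
The exit projection of type $j+1$ is constant along ${\cal C}_j$ and along
${\cal C}_{j+1}$.
The two constants differ by (P2), so consecutive connectors are disjoint too.

Any other two units have a whole connector ${\cal C}_l$ between them.
Take a site in each, with positions $u$ and $v$.
The indices of the switches between them form an interval
$Q\subset\{1,\dots,n\}$.
In the coordinates of $\{1,\dots,n\}\setminus Q$, the vector $u+v$ is a fixed
vector plus the free steps between the two sites.
In the coordinates of $Q$, by (\ref{end}), it is a fixed vector plus all the
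other free steps.

Suppose $l\le n_1$.
All but at most two of the intervals $F^+_p$ are disjoint from $Q$ or
contained in $Q$.
In the first case select the $p$th free direction of index $l$, and in the
second case that of index $0$.
Given all unselected directions, $u+v$ determines the selected ones.
Hence $u=v$ with probability at most $m^{2-k}$.
If $l>n_1$, use $F^-_p$ and the index $n+1$ instead.
There are at most $2NM$ sites, and $(2NM)^2m^{2-k}\le1/2$ by (\ref{k}).
\qed

The last tool is a weighted variant of the inequalities of Suen and Janson
\cite{Janson}.
We include its proof.

\begin{Lemma}[Lower tail]\label{tail}
Let $Y=\sum_{i\in\cal I}Y_i$ be a finite sum in which $Y_i\ge0$ is a bounded
function of the restriction $\xi_{V_i}$ of $\xi$ to a non-empty set $V_i$.
Write $j\sim i$ if $V_j\cap V_i\ne\emptyset$.
If $\sum_{j\sim i}\langle Y_j\mid\xi_{V_i}\rangle\le\beta$ almost surely for
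every $i$, then
\[
  \mathbb P\big(Y\le\langle Y\rangle/2\big)\le
  \exp\big(-\langle Y\rangle/(16\beta)\big).
\]
\end{Lemma}
\pf
Let $0\le\lambda\le1/(4\beta)$.
For $B\subset\cal I$ put
$\psi(B)=\langle\exp(-\lambda\sum_{j\in B}Y_j)\rangle$, and let $B^i$ be $B$
with all $j\sim i$ removed.
We show by induction on $|B|$ that $\psi(B^i)\le2\psi(B)$ for every
$i\in\cal I$.
This is trivial if $B^i=B$.
Otherwise $e^{-u}\ge1-u$, independence and the induction hypothesis give
\[
  \psi(B)\ge\psi(B^i)-\lambda\sum_{j\sim i}\langle Y_j\rangle\,
  \psi((B^i)^j)\ge(1-2\lambda\beta)\psi(B^i)\ge\psi(B^i)/2 .
\]
In the same way,
\[
  \langle Y_ie^{-\lambda Y}\rangle\ge\langle Y_i\rangle\psi({\cal I}^i)
  -\lambda\sum_{j\sim i}\langle Y_iY_j\rangle\,\psi(({\cal I}^i)^j)
  \ge(1-2\lambda\beta)\langle Y_i\rangle\psi({\cal I}).
\]
Summation over $i$ and integration in $\lambda$ yield
$\log\langle e^{-\lambda Y}\rangle\le-(\lambda-\beta\lambda^2)\langle Y\rangle$.
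Apply Markov's inequality with $\lambda=1/(4\beta)$.
\qed

\begin{Theorem}[Relaxation in polynomial time]\label{poly}
Let $q>1$, and let $E=\xi$ on $\{0,1\}^N$ with uniform single flips.
There is a constant $K$, depending only on $q$, for which the following hold.

{\rm (a)} Let $N$ be large, depending only on $q$.
Let $0<T\le1$ and $t_*=\lceil N^KT^{-1/(q-1)}\rceil$.
For any deterministic sequence with $T\le T(t)\le2T$ for
$t_0\le t<t_0+t_*$, with probability at least $1-e^{-N}$ over $\xi$,
\[
  \alpha(G(t_0,t_0+t_*))\le e^{-N}.
\]

{\rm (b)} Fix $b>0$, $0<c<q-1$ and $K'>K/(1-c\theta)$, and use the schedule
{\rm (\ref{power})}.
For $N$ large, depending on these parameters, with probability at least
$1-e^{-N}$ over $\xi$,
\[
  \alpha(G(0,t))\le e^{-N}\qquad\mbox{for all }t\ge2N^{K'} .
\]
\end{Theorem}
\pf
For (a) we may put $T(t)=T$ after the given time interval, so that the
preceding lemmas apply.

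Let $t_1=t_0+2s$.
Consider the sequences of shapes $\sigma_0,\dots,\sigma_n$ in which
$\sigma_0$ starts at time $t_1$ and $\sigma_j$ starts $k+1$ steps after
$\sigma_{j-1}$ ends.
Give each the weight $\prod_j\langle W_j(\sigma_j)\rangle$, and discard those
of weight zero.
By Lemma \ref{mass} the total weight is at least $N^{-5}/3$.
All the sequences end by time $t_1+2N\tau$.
The possible final times are covered by at most $5N^3\Lambda$ intervals of
$s$ consecutive times.
So there is one such interval $I$ for which the sequences ending in $I$ have
total weight at least $N^3/(15M)$.
This interval does not depend on $\xi$.

Fix $x,z\in\cal S$ and place the units as in Lemma \ref{place}.
For a connector with sites $v_{k+1},\dots,v_{2k}$ put
$\chi({\cal C}_j)=\prod_{p=k+1}^{2k}{\bf1}\{\xi(v_p)\in J_p\}/\phi_p$.
This variable has mean one and is at most $C$.
Define
\begin{equation}
  Y=m^{-k(n+2)}\sum\ \prod_{j=0}^nW_j(\sigma_j)\prod_{j=1}^n\chi({\cal C}_j).
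  \label{Y}
\end{equation}
The sum is over the sequences of shapes ending in $I$ and over those choices
of free directions for which the units have disjoint supports.
The factors in each term are independent.
Lemma \ref{place}(b) therefore gives
\begin{equation}
  \langle Y\rangle\ge N^3/(30M). \label{mean}
\end{equation}

We first relate $Y$ to the chain.
A non-zero product in (\ref{Y}) equals $(2m^k)^n$ times the probability of
the whole assembled run, since the connectors are then downhill.
Only the first state of a link has its value in $J_0$, so links cannot
overlap.
By (P2), the link containing ${\cal C}_j$ is thus the first link of type $j$
after the one containing ${\cal C}_{j-1}$, or after the start if $j=1$.
Hence the trajectory determines its decomposition into units.
For fixed $a_0$ and $a_{n+1}$, different non-zero terms therefore describe
disjoint events.
It follows that
\begin{equation}
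  Y\le2^n\max_{x'}\,\Pr\big(\mbox{a hub within distance $k+1$ of $z$ is
  visited during $I$}\mid\mbox{state $x'$ at $t_1$}\big), \label{YP}
\end{equation}
where $x'$ ranges over the hubs within distance $k$ of $x$, and $\Pr$ refers
to the chain in the landscape $\xi$.

Next we verify the hypothesis of Lemma \ref{tail}.
Each term of (\ref{Y}) depends on at most $2NM$ states.
Let $\Gamma$ be any set of at most $2NM$ states, and let $Y_\Gamma$ be the
part of $Y$ formed by the terms in which some support meets $\Gamma$.
We claim that, whatever the values $\xi_\Gamma$,
\begin{equation}
  \langle Y_\Gamma\mid\xi_\Gamma\rangle\le1/M . \label{overlap}
\end{equation}

We begin with a single piece.
For every $j$ and every initial time,
\begin{equation}
  \sum_{\sigma}\langle W_j(\sigma)\mid\xi_\Gamma\rangle\le M^2|\Gamma| ,
  \label{one}
\end{equation}
where the sum is over all runs, with arbitrary initial state, whose support
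meets $\Gamma$.
For $j=n$ there are $m^k$ shapes, each with $W_n\le N^{-k}$ and with at most
$M|\Gamma|$ translates meeting $\Gamma$.
Let $j<n$.
By (P2) and (P3), a $j$-piece ends at a newly proposed state and has at most
$M$ states in its support.
So a trajectory has at most $M$ initial segments that are $j$-pieces.
If one of them meets $\Gamma$, then one of the first $M$ distinct states in
the support of the trajectory lies in $\Gamma$.
The probability of this last event does not depend on $\xi_\Gamma$, because
these values are not used before a state of $\Gamma$ enters the support.
By translation invariance, its average summed over all initial states is at
most $M|\Gamma|$.
This proves (\ref{one}).

Now classify the terms of $Y_\Gamma$ by the set of units that meet $\Gamma$,
and let this set have $\nu\ge1$ members.
The conditional average of a term factorizes over its units.
A piece that avoids $\Gamma$ contributes $\langle W_j(\sigma_j)\rangle$ and a
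connector that avoids $\Gamma$ contributes $1$, wherever they are placed.
For a connector meeting $\Gamma$, bound $\chi$ by $C$ and sum over the choice
of one site and of its position in $\Gamma$.
This costs a factor $Ck|\Gamma|\le M^2|\Gamma|$.
For a piece meeting $\Gamma$, sum over the position of its initial state.

Once the shapes and these $\nu$ positions are fixed, our bound for the term
no longer depends on the free directions.
By Lemma \ref{place}(a), the fraction of free directions that realize the
positions is at most $m^{-k\nu/3}$.
Drop the restrictions of disjointness and final time, and sum over the pieces
in the order $n,n-1,\dots,0$.
Use $Z_j\le1$ for those that avoid $\Gamma$ and (\ref{one}) for the others.
There are at most $(2N)^\nu$ sets of $\nu$ units, so
\[
  \langle Y_\Gamma\mid\xi_\Gamma\rangle\le
  \sum_{\nu\ge1}\big(4N^2M^3m^{-k/3}\big)^\nu .
\]
By (\ref{k}) this proves (\ref{overlap}).

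Lemma \ref{tail}, (\ref{mean}) and (\ref{overlap}) show that
$Y\ge N^3/(60M)$ for all pairs $x,z$ simultaneously, except with probability
at most $4^N\exp(-N^3/480)\le e^{-N^2}$.
Suppose that this holds and that $\xi\in\Omega$.
Let $y$ be any state, $z$ any hub and $t_2$ the last time in $I$.
Starting from $y$ at time $t_0$, the chain accomplishes the following in
succession, with at least the stated conditional probabilities.
\begin{enumerate}
\item It is at some hub $x$ at time $t_0+s$: probability $N^{-C}$, by Lemma
\ref{short}(b).
\item It is at the maximizing hub $x'$ of (\ref{YP}) at time $t_1$:
probability $N^{-C}$, by Lemma \ref{short}(c).
\item It visits a hub within distance $k+1$ of $z$ during $I$ and stays there
until $t_2$: probability $2^{-N}N^{-C}$, by (\ref{YP}) and Lemma
\ref{short}(a).
\item It is at $z$ at time $t_2+s$: probability $N^{-C}$, by Lemma
\ref{short}(c).
\end{enumerate}
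Thus $G(y,z;t_0,t_2+s)\ge2^{-N}N^{-C}$.
There are at least $2^N/N^6$ hubs, and $t_2+s\le t_0+3N\tau$.
Hence, for an integer $C_1$ depending only on $q$,
\[
  \alpha(G(t_0,t_0+3N\tau))\le1-N^{-C_1}.
\]

Apply this to $N^{C_1+1}$ consecutive time intervals of length $3N\tau$.
The product of the coefficients is at most $e^{-N}$.
The exceptional probability is at most
$e^{-2N}+N^{C_1+1}e^{-N^2}\le e^{-N}$.
Since $1/\epsilon\le(qN/T)^\theta$, the total length is at most
$N^KT^{-\theta}$ for a suitable $K$.
This proves (a).

For (b) take $t_0=\lceil N^{K'}\rceil$ and $T=T(t_0)/2$.
Then $t_*=O(N^Kt_0^{c\theta})=o(t_0)$.
For large $N$ the hypotheses of (a) hold and $t_0+t_*\le2N^{K'}$.
Submultiplicativity of $\alpha$ completes the proof.
\qed

\rem{3}
The power of $T$ in part (a) is optimal.
A hub is left with probability at most $(2T/(q-1))^\theta$ per step.
Comparing two hubs gives
$\alpha(G(t_0,t_0+t))\ge1-2t(2T/(q-1))^\theta$.

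\rem{4}
The random energy model is usually normalized as $E=\sqrt N\xi$.
This only rescales the temperature, and the theorem holds with $K$ replaced
by $K+\theta/2$.
With this normalization and a fixed temperature $T\le1$, the generalized
dynamics relaxes in polynomial time, while the Metropolis dynamics needs
exponential time \cite{FIKP}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For single spin flips, the sufficient exponent $(q-1)/N$ of \cite{NI} has been
replaced by two exact values.
The value is $(q-1)/\lfloor N/2\rfloor$ if every cost function must be
covered.
It is $q-1$, with high probability, once noise of relative size
$450/\sqrt{\log N}$ is added.
The reason for the gap is that, at low temperature, all uphill moves have
probabilities of the same order $T^{1/(q-1)}$.
A barrier is measured by the number of its uphill moves, and noise creates
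enough local minima to divide every barrier into single ones.

The same feature prevents the chain from selecting the optimum in Theorem
\ref{smooth}.
Theorem \ref{poly} accordingly concerns relaxation and is not a
polynomial-time optimization algorithm.
For the random energy model it confirms the quick relaxation anticipated by
Nishimori and Inoue, while Theorem \ref{smooth} shows that their inference
from weak ergodicity to optimality does not hold.

We have not optimized $K$, and the values of $N$ required by the proofs are
far beyond those of simulations.
The polynomial bound is proved only for independent Gaussian energies and,
under the power-law schedule, for $c<q-1$.
At $c=q-1$, and for a general $E_0$ in (\ref{pert}), we have proved strong
ergodicity but no polynomial rate.

\end{document}
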